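# Saturation Orders of Transformer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much smoothness a Transformer network can exploit when its depth and attention sizes are fixed and only the feed-forward width grows. The targets are $s$-Hölder maps on sequences of $n$ tokens in $[0,1]^d$. The error is measured in $L^p$ with $p<\infty$, and the weights are unconstrained. First, we consider networks whose attention layers average columns. Under a mild condition on the architecture, the width needed for error $\varepsilon$ is at most $\varepsilon^{-dn/\min\{s,\sigma\}-1/2}$ and at least $\varepsilon^{-dn/\sigma+O(1)}$, where the $O(1)$ does not depend on $n$. Here $\sigma$ counts each attention channel once for every feed-forward layer that follows it. Second, we prove that the same order $\sigma$ governs networks with one softmax layer, so a single softmax layer exploits no more smoothness than averaging. Lastly, we show that a second softmax layer removes the limitation. For every $s$ and all sufficiently long sequences, four layers containing only two heads of size one achieve width $O(\varepsilon^{-dn/s})$.

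## 1 Introduction

Transformers [1] combine token-wise feed-forward layers with attention layers, which carry all communication between tokens. Very little communication is needed for universal approximation in $L^p$ [2]. Indeed, one attention head of size one is enough [3].

Jiao, Lai, Sun, Wang and Yan [4] made this quantitative. For Hölder smoothness $s\le1$, one such head between two feed-forward layers achieves error $\varepsilon$ with width $O(\varepsilon^{-dn/s})$. Using a Kolmogorov-Arnold representation [5], they obtained the same width with attention that only averages columns. They asked whether their methods adapt to higher regularity. The rate $\varepsilon^{-dn/s}$ has since been obtained for higher smoothness [6, 7], but these constructions use at least $dn$ attention channels, enough to give every token a copy of the input.

This leaves a question about the small architectures of [4]. If the attention sizes may not grow with the sequence length, at what smoothness does the rate stop improving, and does the answer distinguish softmax from averaging? Our main contributions are the following.

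- We identify the saturation order of averaging networks. With $L\ge4$ layers, each having $H$ heads of size $S$, it equals $HS\cdot L(L-1)/2$.
- We show that one softmax layer followed by $\ell\ge2$ feed-forward layers has saturation order $HS\ell$, the same as for averaging. The one-head architecture of [4] has order exactly $1$, so its restriction to $s\le1$ is not an artifact of the proof.
- We show that three layers with two softmax heads of size one have infinite saturation order. If these two heads average instead, the order is $3$.

### 1.1 Organization

Section 2 introduces the architectures and states the results. Section 3 discusses earlier work and the remaining cases. Section 4 contains the proofs.

## 2 Summary of Results

*Notation.* Let $[m]=\{1,\dots,m\}$, $\Omega=[0,1]^{d\times n}$ and $N=dn$. The columns of $X\in\Omega$ are $x_1,\dots,x_n$. We fix $p\in[1,\infty)$ and use the Frobenius norm inside $L^p(\Omega)$. For $s>0$ put $k=\lceil s\rceil-1$. The class $\mathcal H^s$ consists of the maps $F:\Omega\to\mathbb R^{d\times n}$ whose entries have all derivatives of order at most $k$ bounded by $1$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $1$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on $d,n,s,p$ and the architecture, but not on $\varepsilon$ or $F$. All estimates concern small $\varepsilon$.

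### 2.1 Saturation of Averaging and of a Single Softmax Layer

We use the networks of [4], allowing the attention sizes to vary between layers. A network starts from $Z=EX+E_0\in\mathbb R^{D\times n}$, where $E_0$ is a positional encoding. It applies $L$ layers and then a linear projection to $\mathbb R^{d\times n}$. Layer $t$ consists of an attention layer with $H_t\ge0$ heads of size $S_t$,
$$Z\mapsto Z+\sum_{h=1}^{H_t}\mathbf W_h^O(\mathbf W_h^VZ)\,\operatorname{softmax}\big[(\mathbf W_h^KZ)^\top(\mathbf W_h^QZ)\big],$$
with column-wise softmax, followed by a feed-forward layer with $W$ hidden neurons,
$$Z\mapsto Z+\mathbf W_2\operatorname{ReLU}(\mathbf W_1Z+b_1\mathbf 1^\top)+b_2\mathbf 1^\top .$$
The network is *averaging* if all key and query matrices vanish.

Layer $t$ delivers $r_t=H_tS_t$ real numbers to each token. We call them *channels*. An *architecture* specifies $L$, the sizes $H_t,S_t$, and whether attention is softmax or averaging. Its *profile* is $(r_1,\dots,r_L)$. Set
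$$\rho=\sum_{t=2}^Lr_t,\qquad \sigma=\sum_{t=2}^L(L-t+1)\,r_t,$$
and assume $\rho\ge1$. The first attention layer, which precedes all feed-forward layers, is not counted.

For a given architecture and $D$, let $W(\varepsilon)$ be the least width with which every $F\in\mathcal H^s$ can be approximated within $\varepsilon$ in $L^p(\Omega)$. The benchmark is $W(\varepsilon)\lesssim\varepsilon^{-N/s}$. Up to logarithms, this is the optimal number of weights for ReLU networks of fixed depth [8].

**Definition 1.** Let $w(n,s)=\inf_D\limsup_{\varepsilon\to0}\frac{\log W(\varepsilon)}{\log(1/\varepsilon)}$. The *saturation order* of an architecture is the supremum of the $s$ for which $\limsup_{n\to\infty}w(n,s)/N\le1/s$.

**Theorem 1.** *Let $n\ge3$ and $s>0$. Suppose that either*

*(a) the architecture is averaging, or*

*(b) it has only one attention layer, which may use softmax.*

*Then, with an implied constant independent of $D$,*
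$$W(\varepsilon)\gtrsim\varepsilon^{-N/\sigma+(2s+4)(d+1)}.$$

**Theorem 2.** *Let $s>0$, $N\ge\sigma$ and $2\rho\le\sigma+1$. For some $D$ independent of $\varepsilon$, averaging networks achieve*
$$W(\varepsilon)\lesssim\varepsilon^{-N/s}+\varepsilon^{-N/\sigma-1/2}.$$
*If $\rho=1$, they achieve $W(\varepsilon)\lesssim\varepsilon^{-N/\min\{s,\sigma\}}$.*

Softmax attention includes averaging. Dividing the exponents by $N$ therefore gives the following.

**Corollary 1.** *Under (a) or (b), the saturation order is at most $\sigma$. It equals $\sigma$ if $2\rho\le\sigma+1$.*

We make three remarks. First, if every layer averages with $H$ heads of size $S$, then $\sigma=HS\cdot L(L-1)/2$, and the condition $2\rho\le\sigma+1$ holds when $HS=1$ or $L\ge4$. For one attention layer followed by $\ell$ feed-forward layers, $\sigma=HS\ell$, and the condition holds when $HS=1$ or $\ell\ge2$.

Second, the one-head construction of [4] has profile $(0,1)$. However smooth the target class is, this architecture needs width $\varepsilon^{-N+O(1)}$, with the $O(1)$ independent of $n$. Each feed-forward layer appended to it gains exactly one order of smoothness.

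Third, Theorem 1 uses no bound on the weights and no weight sharing in the feed-forward layers. It therefore also covers the generalized networks of [4] with column averaging and column-dependent biases. In case (a) the hard target is a linear map. In case (b) the hard targets have only one nonzero output entry.

### 2.2 Approximation by Two Softmax Layers

**Theorem 3.** *Let $s>1$, $k=\lceil s\rceil-1$, $B\in\mathbb N$ and $n\ge B\binom{B+k}{k}$.*

1. *Softmax networks with profile $(0,1,1)$ and $D=d+9$ achieve*
$$W(\varepsilon)\lesssim\varepsilon^{-N(1/s+2k/B)}.$$
2. *If $B\ge4ks$, then for some $D$ independent of $\varepsilon$, softmax networks with profile $(0,1,0,1)$ achieve*
$$W(\varepsilon)\lesssim\varepsilon^{-N/s}.$$

Since $B$ may tend to infinity with $n$, both architectures have infinite saturation order. Their averaging versions have orders $3$ and $4$. In part 1, no size except $W$ depends on $n$, $s$ or $\varepsilon$. The attention weights in both parts depend only on positions. The gain over averaging comes from giving different tokens different weighted means.

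**Table 1.** Comparison of $L^p$ approximation results. The last row requires $n\ge n_0(s)$.

| Reference | Attention | Total channels | Depth | Smoothness | Width |
|---|---|---|---|---|---|
| [4] | softmax | $1$ | $2$ | $s\le1$ | $O(\varepsilon^{-N/s})$ |
| [4] | averaging | $d$ | $O(\log\frac1\varepsilon)$ | $s\le1$ | $O(\varepsilon^{-N/s})$ |
| [6] | softmax | $\ge N$ | $O(\log\frac1\varepsilon)$ | any $s$ | $O(\varepsilon^{-N/s})$ |
| Theorem 2 | averaging | $1$ | $\lceil s\rceil+1$ | $s\le N$ | $O(\varepsilon^{-N/s})$ |
| Theorem 3 | softmax | $2$ | $4$ | $s>1$ | $O(\varepsilon^{-N/s})$ |

## 3 Discussions and Related Works

**Lower bounds for Transformers.** The closest results are those of Yu et al. [9, 10]. For particular retrieval targets, [9] proves a lower bound $\varepsilon^{-cn}$ for one-layer networks with bounded weights. The paper [10] separates one layer from two on such a target. It also proposes a decoding cost whose exponent is essentially the input dimension divided by the embedding dimension. Theorems 1 and 2 determine the leading exponent, including its dependence on depth, without weight constraints. Theorem 3 gives a separation for entire Hölder classes. Lower bounds through the VC-dimension appear in [11], and a bound for uniform attention at finite precision appears in [12]. Fixed-depth ReLU networks also saturate because they have few linear pieces [13, 14]. That obstruction has the form $W\gtrsim\varepsilon^{-c/L}$, whose exponent does not grow with $N$.

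**Sources of the techniques.** Packing the digits of all inputs into one sum follows [4, 5]. Digit extraction and the layer-by-layer counting of activation patterns are standard in VC theory [15]. The cyclic shift in case (a) is modeled on Riis's guessing game on a cycle [16]. Lemma 2 is in the spirit of polynomial codes for distributed computation [17], and tokens are treated as parallel processors in [18].

**Remaining cases.** When $2\rho>\sigma+1$, we only prove that the order is at most $\sigma$. Softmax networks with profile $(1,1)$ are covered by neither Theorem 1 nor Theorem 3. We do not determine the order of multi-layer averaging for scalar targets, and we do not claim a matching lower bound in Theorem 3. Our constructions use large weights and require $p<\infty$.

## 4 Proofs

We call the rows of $Z$ *registers*. The positional encoding supplies a register holding the position $j$, and any other registers that depend only on $j$. A feed-forward layer adds the output of a one-hidden-layer ReLU network to the registers. Several such operations can share a layer, and clearing a register costs two neurons. In the upper bounds it suffices to reach error $O(\varepsilon)$.

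**Lemma 1.** *Let $y,z$ be affine functions of the registers and let $A>0$. For each position $j$, let $\mathcal I_j$ be a family of at most $m$ disjoint compact intervals, possibly points, and let $\tau(j,I)$ be real numbers. One feed-forward layer can compute each of the following exactly, whenever the position is $j$, $y\in I\in\mathcal I_j$ and $|z|\le A$:*

*(a) $\tau(j,I)$, with $O(m)$ neurons;*

*(b) $\tau(j,I)\,z$, with $O(m)$ neurons;*

*(c) $\tau(j,I)\,g(z)$, with $O(m\nu)$ neurons, if all intervals are points and $g$ is continuous and piecewise linear with $\nu$ pieces.*

*The implied constants depend only on $n$.*

*Proof.* After adding a large multiple of $j$ to $y$, the intervals of all positions are disjoint. Choose $\delta>0$ so that their closed $\delta A$-neighborhoods are disjoint. A continuous piecewise linear function $h:\mathbb R\to\mathbb R$ with $\mu$ breakpoints needs at most $\mu+2$ neurons. We prescribe $h$ on each neighborhood and interpolate linearly between them. For (a), take $h=\tau(j,I)$ and use $h(y)$. For (b), give $h$ slope $\tau(j,I)$ and use $(h(y+\delta z)-h(y))/\delta$. For (c), with $I=\{y_0\}$, set $h(y_0+\delta z)=\tau(j,I)g(z)$ and use $h(y+\delta z)$. ∎

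*Quantization.* For an integer $G$, let $\bar X$ be obtained by rounding each entry of $X$ down to a multiple of $1/G$. Apply Lemma 1(a) to the intervals $[a/G,(a+1)/G-\delta]$, $0\le a<G$. With $O(G)$ neurons, the first layer then lets token $j$ compute a fixed number of sums of the form $\sum_i\tau_{ij}(\bar X_{ij})$. This fails only on a set of measure $O(G\delta)$, the trifling region of [4].

The interpolants are bounded independently of $\delta$, and our later layers will not depend on $\delta$. Hence the network output is bounded independently of $\delta$. For small $\delta$ the exceptional set contributes at most $\varepsilon$ to the $L^p$ error, so we ignore it.

### 4.1 Proof of Theorem 1

It suffices to treat $p=1$. For a finite set $\Gamma$ and a map $y:\Gamma\to\mathbb R^r$, let $\mathcal C(y)$ be the family of sets $\{X\in\Gamma:\lambda(y(X))>0\}$ with $\lambda$ affine. The usual count for hyperplane arrangements gives:
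$$\text{any $m$ members of $\mathcal C(y)$ cut $\Gamma$ into at most $(m+1)^r$ classes.}\tag{1}$$

**Case (a).** Take the cyclic shift $F(X)=(x_2,\dots,x_n,x_1)$, which belongs to every $\mathcal H^s$. Suppose that a network of width $W$ approximates it within $\varepsilon$, and let $G=\lfloor1/(5\varepsilon)\rfloor$. By averaging over $\Xi\in[0,1)^{d\times n}$, there is a grid
$$\Gamma=G^{-1}\big(\Xi+\{0,\dots,G-1\}^{d\times n}\big)$$
on which the mean error is at most $\varepsilon$. At least half of its points have error at most $2\varepsilon<1/(2G)$. Call these points *good*. At a good point, rounding output column $j$ to the grid of column $j+1$ returns $x_{j+1}$.

Let $y_t(X)\in\mathbb R^{r_t}$ collect the channels of layer $t$. Since attention averages, all tokens receive the same $y_t$. For each position $j$ and each of the $G^d$ grid values $x$ of column $j$, let $g_{j,x}(y_1,\dots,y_L)$ be the output of a token at position $j$ that has input $x$ and receives $y_1,\dots,y_L$. The *table* of $X\in\Gamma$ lists the rounded values of all $nG^d$ vectors $g_{j,x}(y_1(X),\dots,y_L(X))$. A good point is determined by its table and by $x_1$, since the table yields $x_2,\dots,x_n$ in turn.

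We now count tables. The vector $y_1$ is a function of $\sum_jx_j$, so it takes at most $(nG)^d$ values on $\Gamma$. Fix $y_1$ and the activation states of the layers before $t$ in all the maps $g_{j,x}$. The $nG^dW$ pre-activations of layer $t$ are then affine in $(y_2,\dots,y_t)$. By (1), they have at most $(nG^dW+1)^{r_2+\dots+r_t}$ joint states. These exponents sum to $\sigma$ over $t$.

Once all states are fixed, the $NG^d$ output entries are affine in $(y_2,\dots,y_L)$. Rounding compares each entry with $G-1$ midpoints, which gives at most $(NG^{d+1})^\rho$ outcomes. Therefore
$$\tfrac12G^N\le G^d\,(nG)^d\,(nG^dW+1)^\sigma\,(NG^{d+1})^\rho .$$
Since $1\le\rho\le\sigma$, we obtain $W\gtrsim G^{N/\sigma-4d-1}$, which implies the claim.

**Case (b).** Let the attention layer have $H$ heads of size $S$ and be followed by $\ell$ feed-forward layers. Put $R=HS$, so that $\sigma=R\ell$. Let $M=d(n-1)$ and write $x=(x_2,\dots,x_n)\in[0,1]^M$. We will find $M$ targets whose networks use the attention layer in equivalent ways and which together reveal $x$ on a small cube.

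**Step 1: Test functions.** Let $G$ be a large integer, $\theta=(d+1)/(M-d)$ and $Q=\lceil G^\theta\rceil$. Fix a smooth $\psi$ with compact support in $(0,1)^M$ that equals $1$ on $[\frac14,\frac34]^M$. For each map $\omega:\{0,\dots,Q-1\}^M\to[M]$, define
$$f_\omega(x)=cQ^{-s}\sum_q\psi(Qx-q)\,(Qx-q)_{\omega(q)}.$$
For a small constant $c>0$, the map with entry $(1,1)$ equal to $f_\omega$ and all other entries zero lies in $\mathcal H^s$. Suppose that
$$\varepsilon\le\varepsilon_G:=\frac{cQ^{-s}}{2^{M+5}M^2G},$$
and choose for each $\omega$ a network of width $W$ with error at most $\varepsilon$.

For $\xi\in[0,1]^d$ and $\zeta\in[0,1)^M$, let $\Gamma$ consist of the inputs with $x_1=\xi$ and
$$x=x(q,z)=\frac1Q\Big(q+\frac14\mathbf 1+\frac{z+\zeta}{2G}\Big),\qquad q\in\{0,\dots,Q-1\}^M,\quad z\in\{0,\dots,G-1\}^M .$$
At such an input, $f_\omega=cQ^{-s}\big(\frac14+\frac{(z+\zeta)_{\omega(q)}}{2G}\big)$. Say that network $\omega$ *succeeds* at $(q,z)$ if its error in entry $(1,1)$ is less than $cQ^{-s}/(4G)$. In that case, comparing its output with $G-1$ midpoints determines $z_{\omega(q)}$.

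If $\xi,\zeta,q,z$ are independent and uniform, the input has density at most $2^M$. By Markov's inequality, each network fails with probability at most $1/(8M^2)$. Fix $\xi,\zeta$ so that this bound holds on average over $(\omega,q,z)$.

Call $(\omega,q)$ *bad* if network $\omega$ fails for more than a fraction $1/(2M)$ of the $z$. At most a fraction $1/(4M)$ of the pairs are bad. Hence at least half of the maps $\omega$ are *regular*, meaning that $(\omega,q)$ is bad for at most a fraction $1/(2M)$ of the $q$.

**Step 2: There are few families $\mathcal C(y)$.** Let $y:\Gamma\to\mathbb R^R$ be the vector of channels received by token $1$. Before the attention layer, the state of token $j$ depends only on $x_j$. In particular, the queries of token $1$ are constant on $\Gamma$. Head $h$ therefore returns $a_h/b_h$, where
$$(a_h,b_h)=\sum_j\phi_{h,j}(x_j)\in\mathbb R^S\times(0,\infty)$$
for some functions $\phi_{h,j}$. Each $x_j$ takes at most $(QG)^d$ values on $\Gamma$. Thus all these sums are linear in $v\lesssim(QG)^d$ real parameters, namely the values of the $\phi_{h,j}$.

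A set $A\subset\Gamma$ belongs to $\mathcal C(y)$ exactly when the conditions
$$\lambda(y(X))>0\quad(X\in A),\qquad\lambda(y(X))\le0\quad(X\notin A)$$
have a common affine solution $\lambda$. They define convex subsets of $\mathbb R^{R+1}$. By Helly's theorem, a solution exists exactly when any $R+2$ of the conditions are compatible.

Compatibility of $R+2$ given conditions is a first-order statement about the sums $(a_h,b_h)$ at the points involved. By the Tarski-Seidenberg theorem, it is determined by the signs of finitely many polynomials in those sums, whose number and degrees depend only on $H,S$. So $\mathcal C(y)$ is determined by the signs of $O(|\Gamma|^{R+2})$ fixed polynomials of bounded degree in the $v$ parameters.

By Warren's bound in the form given in [19], $m\ge v$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta m/v)^v$ sign vectors in $\{-,0,+\}^m$. The logarithm of the number of possible families $\mathcal C(y)$ is therefore
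$$O\big((QG)^d\log(QG)\big)=o(Q^M)\qquad(G\to\infty),$$
where we used $Q^{M-d}\ge G^{d+1}$.

**Step 3: One family serves all coordinates.** By Steps 1 and 2, there is a set $\mathcal A$ of regular maps, forming a fraction $\exp(-o(Q^M))$ of all maps, whose networks have the same family $\mathcal C$. We claim that for large $G$ there are $q$ and $\omega_1,\dots,\omega_M\in\mathcal A$ such that $\omega_i(q)=i$ and no $(\omega_i,q)$ is bad.

Otherwise, every $q$ has an index $i(q)$ such that $(\omega,q)$ is bad whenever $\omega\in\mathcal A$ and $\omega(q)=i(q)$. By regularity, each $\omega\in\mathcal A$ then agrees with $i(\cdot)$ on at most a fraction $1/(2M)$ of the $q$. For a uniformly random map, the expected fraction is $1/M$. Hoeffding's inequality bounds the relative size of $\mathcal A$ by $\exp(-Q^M/(2M^2))$, a contradiction.

**Step 4: Counting.** Partition $\Gamma$ by the activation states at token $1$ of the last $\ell$ feed-forward layers in all $M$ networks. Once the states in the earlier of these layers are fixed, each pre-activation in the next layer is affine in the vector $y$ of its own network. Within the current class, its active set is therefore cut out by a member of the common family $\mathcal C$. By (1), each layer splits a class into at most $(MW+1)^R$ parts. In the same way, comparing the $M$ outputs with their midpoints splits each final class into at most $(MG)^R$ parts.

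For at least half of the $z$, all $M$ networks succeed at $(q,z)$. These inputs lie in distinct parts, because the comparisons determine $z$. Hence
$$\tfrac12G^M\le(MW+1)^{\sigma}(MG)^R,\qquad\text{so}\qquad W\gtrsim G^{M/\sigma-1}.$$
Given $\varepsilon$, take the largest $G$ with $\varepsilon_G\ge\varepsilon$. Then $G\asymp\varepsilon^{-1/(1+s\theta)}$. Since $n\ge3$, we have $M\theta\le2(d+1)$, and so
$$\frac{M/\sigma-1}{1+s\theta}\ge\frac M\sigma-sM\theta-1\ge\frac N\sigma-(2s+1)(d+1).$$
This proves the theorem. ∎

### 4.2 Proof of Theorem 2

**Step 1: Digits.** Let $K=\lceil\varepsilon^{-1/\min\{s,\sigma\}}\rceil$ and $Q=\lceil\varepsilon^{-1/\sigma}\rceil\le K$. We switch off the first attention layer and quantize with $G=KQ^{\sigma-1}$. Note that $1/\varepsilon\le G\le K^N$. Write
$$\bar X=U_0+U_1+\dots+U_{\sigma-1},$$
where $KU_0$ has entries in $\{0,\dots,K-1\}$ and $KQ^iU_i$ has entries in $\{0,\dots,Q-1\}$ for $i\ge1$. The entries of $U_i$ are at most $Q^{-i}$. Let the *code* $c_i$ be the integer that has these $N$ entries as its digits, in base $K$ for $i=0$ and in base $Q$ otherwise.

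For token $j$, let $a$ be the vector of Taylor coefficients of column $j$ of $F$ at $U_0$, and put $P(a,V)=\sum_{|\alpha|\le k}a_\alpha V^\alpha$. Since $K^{-s}\le\varepsilon$ and $1/G\le\varepsilon$, Taylor's theorem gives
$$F_{:,j}(X)=P(a,U_1+\dots+U_{\sigma-1})+O(\varepsilon).\tag{2}$$

**Step 2: Transmission.** Consider the pairs (channel, $t$) in which the channel belongs to one of the layers $2,\dots,t$. There are $\sigma$ such pairs. Number them $0,\dots,\sigma-1$ in nondecreasing order of $t$, and assign $c_i$ to pair $i$.

Each channel carries the integer whose mixed-radix digits are its assigned codes, with the earliest code most significant. This integer is a sum of functions of single entries of $\bar X$. Each token computes $n$ times its share in layer $1$, and averaging delivers the integer to all tokens.

Every feed-forward layer $t<L$ reads the leading code $c_i$ of each channel that has arrived. Integers with different leading codes lie in disjoint intervals, and there are at most $K^N$ such intervals. By Lemma 1(a), $O(K^N)$ neurons remove the leading code and either write $a$, if $i=0$, or add $U_i$ to a block $V$ of $N$ registers.

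Put $\kappa=\sigma-\rho$. If $\kappa=0$, the hypothesis forces $\sigma=1$, and the last layer looks up $P(a,0)$ from $c_0$. Assume now that $\kappa\ge1$. Before the last feed-forward layer, each token holds $a$, the sum $V=U_1+\dots+U_{\kappa-1}$, and the codes $c_\kappa,\dots,c_{\sigma-1}$.

**Step 3: The last layer.** Expand $P(a,V+\sum_{i\ge\kappa}U_i)$ in the increments $U_i$. A monomial involving two different indices $i\ge\kappa$ is $O(Q^{-2\kappa-1})$. This is $O(\varepsilon)$, because $2\rho\le\sigma+1$ means $2\kappa+1\ge\sigma$. By (2),
$$F_{:,j}(X)=\sum_{i=\kappa}^{\sigma-1}P(a,V+U_i)-(\rho-1)P(a,V)+O(\varepsilon).$$
Each entry of each displayed polynomial has degree at most $k+1$ in the bounded vector $(a,V)$. Its coefficients are bounded and depend on at most one code $c_i$.

The polynomials of degree at most $k+1$ are spanned by finitely many powers $z_\mu^{k+1}$ of fixed affine functions $z_\mu$ of $(a,V)$. So it remains to compute $O(1)$ terms $\tau(c_i)z_\mu^{k+1}$ with $\tau$ bounded. Replace the power by a piecewise linear interpolant with $O(\varepsilon^{-1/2})$ pieces and error $O(\varepsilon)$. Lemma 1(c) computes the result with $O(Q^N\varepsilon^{-1/2})$ neurons. The total width is $O(K^N+Q^N\varepsilon^{-1/2})$, as required.

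**Step 4: The case $\rho=1$.** Here each layer reads one code, and we proceed differently. On reading $c_i$ with $i\ge1$, the layer replaces $a$ by the coefficient vector of $V\mapsto P(a,U_i+V)$. This is a linear function of $a$ whose matrix depends only on $c_i$. Lemma 1(b) computes it exactly with $O(K^N)$ neurons. After the last layer, the constant coefficient equals the polynomial value in (2). The width is $O(K^N)$. ∎

### 4.3 Proof of Theorem 3

We split a Taylor polynomial into pieces that each depend on few linear combinations of the variables. One softmax head distributes these combinations to different tokens, and a second head collects the results.

Let $T=\binom{B+k}{k}$ and $e_b=(k+1)^b$. For $u=(u_1,\dots,u_B)\in(\mathbb R^m)^B$ and $t\in[T]$, define
$$A_bu_b=(u_b,\,bu_b,\,\dots,\,b^{k-1}u_b)\in\mathbb R^{km},\qquad\Lambda_tu=\sum_{b=1}^Bt^{e_b}A_bu_b .$$

**Lemma 2.** *Every polynomial $P$ of degree at most $k$ on $(\mathbb R^m)^B$ can be written as $P(u)=\sum_{t=1}^TP_t(\Lambda_tu)$. The $P_t$ are polynomials of degree at most $k$ on $\mathbb R^{km}$ and depend linearly on $P$.*

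*Proof.* It suffices to treat a monomial $P$. Let $\alpha_b$ be its degree in $u_b$, and let $J=\{b:\alpha_b>0\}$, so that $|J|\le k$. By the Vandermonde determinant, the map $(u_b)_{b\in J}\mapsto\sum_{b\in J}A_bu_b$ is injective. Composing $P$ with a linear left inverse gives a polynomial $R$ of degree at most $k$ with $R(\sum_{b\in J}A_bu_b)=P(u)$.

For scalars $z_1,\dots,z_B$, expand
$$R\Big(\sum_{b=1}^Bz_bA_bu_b\Big)=\sum_{|\beta|\le k}z^\beta R_\beta(u).$$
When $z_b=0$ for $b\notin J$, the left side equals $z^\alpha P(u)$. Hence $R_\alpha=P$. Taking $z_b=t^{e_b}$ gives
$$R(\Lambda_tu)=\sum_{|\beta|\le k}t^{\langle\beta,e\rangle}R_\beta(u).$$
The $T$ exponents $\langle\beta,e\rangle$ are distinct, by uniqueness of expansions in base $k+1$. By Descartes' rule of signs, a nonzero polynomial with at most $T$ terms has fewer than $T$ positive roots. The matrix $(t^{\langle\beta,e\rangle})_{t,\beta}$ is therefore invertible. So there are real numbers $w_t$ with $\sum_tw_tR(\Lambda_tu)=R_\alpha(u)$, and we take $P_t=w_tR$. ∎

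*Proof of Theorem 3.*

**Step 1: Decomposition.** Divide the positions into $B$ nonempty blocks of at most $\lceil n/B\rceil$ tokens, and put $m=d\lceil n/B\rceil\le2N/B$. We regard the columns of a block as a vector in $\mathbb R^m$, padded with zeros. Let $K=\lceil\varepsilon^{-1/s}\rceil$ and $G=\lceil1/\varepsilon\rceil$. Quantize to multiples of $1/(KG)$ and write
$$\bar X=(c+u/G)/K,\qquad c\in\{0,\dots,K-1\}^{d\times n},\quad u\in\{0,\dots,G-1\}^{d\times n}.$$
Let $P^c(v)$ be the Taylor polynomial of $F$ of degree $k$ at $c/K$, evaluated at the increment $v/K$. Its coefficients are bounded. Taylor's theorem and Lemma 2, applied to each entry, give
$$F(X)=\sum_{t=1}^TP^c_t(\Lambda_tu/G)+O(\varepsilon),\tag{3}$$
where the $P_t^c$ also have bounded coefficients. The vector $\Lambda_tu\in\mathbb Z^{km}$ has entries $O(G)$. It thus takes $O(G^{km})$ values, and every term of the sum is $O(1)$.

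Since $n\ge BT$, we may choose $BT$ distinct positions as *workers*, labeled by $(b,t)\in[B]\times[T]$. Worker $(b,t)$ will evaluate block $b$ of the $t$-th term in (3). On each Euclidean space that occurs, let $\varphi$ be a linear functional with rationally independent coefficients. It is injective on integer vectors.

**Step 2: The first head.** Give every token in block $b'$ the key $e_{b'}$. Give worker $(b,t)$ the query $\log t$, and all other tokens the query $0$. Worker $(b,t)$ then assigns weight $t^{e_{b'}}/Z_t$ to each token of block $b'$, where $Z_t$ is a constant.

In layer $1$, token $j$ of block $b'$ computes the value
$$\varphi(c^{(j)})+\eta\,\varphi(A_{b'}u^{(j)}).$$
Here $\eta>0$, and $c^{(j)}$ and $u^{(j)}$ are $c$ and $u_{b'}$ with the entries of all other tokens set to zero. This costs $O(KG)$ neurons. Worker $(b,t)$ receives
$$y=Z_t^{-1}\big(\varphi(\Delta_tc)+\eta\,\varphi(\Lambda_tu)\big),$$
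where $\Delta_t$ multiplies block $b'$ by $t^{e_{b'}}$. The numbers $\varphi(\Delta_tc)$ are distinct for distinct $c$. For small $\eta$, the values of $y$ belonging to distinct $c$ therefore lie in disjoint intervals, and $y$ determines the pair $(c,\Lambda_tu)$.

Let $z_{b,t}\in\mathbb Z^m$ be block $b$ of $G\,P^c_t(\Lambda_tu/G)$, rounded to integers. Let $\lambda>0$ be a parameter chosen below. By Lemma 1(a), the second feed-forward layer can write
$$e^{-\lambda b^2/2}\varphi(z_{b,t})\tag{4}$$
at worker $(b,t)$, and $0$ at all other tokens, with $O(K^NG^{km})$ neurons.

**Step 3: The second head.** Use these numbers as values. Give worker $(b',t)$ the key $b'$ and all other tokens the key $0$. Give every token in block $b$ the query $\lambda b$. Put $z_{b'}=\sum_tz_{b',t}$. A token in block $b$ receives
$$C_{b,\lambda}\sum_{b'=1}^Be^{-\lambda(b-b')^2/2}\varphi(z_{b'}),$$
where $C_{b,\lambda}>0$ does not depend on $X$.

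The vectors $z_{b'}$ range over a set of $O(G^m)$ integer vectors that does not depend on $\lambda$. The sum thus converges to $\varphi(z_b)$ uniformly as $\lambda\to\infty$. Choose $\lambda$ so large that the received numbers belonging to distinct $z_b$ lie in disjoint intervals. By Lemma 1(a), the last feed-forward layer lets each token output its own column of $z_b/G$ with $O(G^m)$ neurons. By (3), the error is $O(\varepsilon)$.

The width is $O(K^NG^{km})\lesssim\varepsilon^{-N(1/s+2k/B)}$. The output overwrites the $d$ input registers. The other registers hold the position and, for each head, a key, a query, a value and a received number. Hence $D=d+9$, which proves part 1.

**Step 4: Part 2.** We use the additional feed-forward layer to read $c$ and $\Lambda_tu$ separately. For worker $(b,t)$, write block $b$ of $P_t^c(v)$ as $\sum_{|\alpha|\le k}a_\alpha(c)v^\alpha$. With $\operatorname{rd}$ denoting rounding to integers, redefine
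$$z_{b,t}=\sum_{|\alpha|\le k}\operatorname{rd}\big(Ga_\alpha(c)\big)\,\operatorname{rd}\big(G(\Lambda_tu/G)^\alpha\big)\in\mathbb Z^m .$$
Its entries are $O(G^2)$, and $z_{b,t}/G^2$ is within $O(1/G)$ of block $b$ of $P_t^c(\Lambda_tu/G)$.

The second feed-forward layer identifies $c$ from the interval containing $y$. It writes the numbers $\varphi(\operatorname{rd}(Ga_\alpha(c)))$ into separate registers and subtracts $Z_t^{-1}\varphi(\Delta_tc)$ from $y$. By Lemma 1(a), this costs $O(K^N)$ neurons.

The remainder of $y$ takes $O(G^{km})$ values and determines $\Lambda_tu$. Since $\varphi$ is linear, (4) is a linear combination of the new registers with coefficients determined by this remainder. By Lemma 1(b), the third feed-forward layer computes it with $O(G^{km})$ neurons. Tokens that are not workers write zeros throughout.

The fourth layer proceeds as in Step 3, with $G^2$ in place of $G$, and has width $O(G^{2m})$. If $B\ge4ks$, then $2km\le N/s$. All of $KG$, $K^N$, $G^{km}$ and $G^{2m}$ are then $O(\varepsilon^{-N/s})$, which proves part 2. ∎
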